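# Instance-Optimal Set-Valued Prediction in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain classifier can hedge by predicting several classes, and a utility function then determines which set is best. For $K$ classes, Mortier et al. find this Bayes-optimal set in time $O(K\log K)$, and they justify early stopping when the utility is $(1/x)$-convex. We remove the convexity assumption and determine the complexity of the problem for every size-based utility and every class distribution. We give a stopping criterion that is both necessary and sufficient, and a single algorithm with running time $O(K(1+\mathcal H))$, where $\mathcal H\le\log K$ is an entropy of the instance. Our main result is that this algorithm is instance-optimal. On a random relabelling of any distribution, no linear decision tree is faster by more than an absolute constant, even if it is designed for that distribution and that utility. The time is linear for all $(1/x)$-convex utilities. For the logarithmic utility and the convex generalized reject option utilities, order $K\log K$ is unavoidable in the worst case.

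**Keywords:** Set-valued prediction · Expected utility maximization · Instance optimality · Lower bounds

## 1 Introduction

The evidence available to a classifier often fails to single out one class. A blurred photograph of a plant, for example, may be compatible with a handful of species out of many thousands. A short list of these species is then more useful than one unreliable guess. Such a list has to be computed for every test instance, so its cost matters when the number of classes is large.

Formally, let $\mathcal Y$ be a space of $K\ge2$ classes. We fix a test instance $\boldsymbol x$ and write $P(c)$ for the conditional probability $P(c\mid\boldsymbol x)$. A prediction is a non-empty set $\hat Y\subseteq\mathcal Y$, with mass $P(\hat Y)=\sum_{c\in\hat Y}P(c)$. Logarithms written $\log$ are to base 2.

### 1.1 Set-based utility maximization

We consider utilities of the form
$$u(c,\hat Y)=g(|\hat Y|)\,\mathbb 1[c\in\hat Y]-\rho(|\hat Y|),$$
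with arbitrary positive rewards $g(1),\dots,g(K)$ and arbitrary real penalties $\rho(1),\dots,\rho(K)$. A set is *Bayes-optimal* if it maximizes the expected utility
$$U(\hat Y,P,u)=g(|\hat Y|)\,P(\hat Y)-\rho(|\hat Y|).\tag{1}$$
The case $\rho=0$ is the family of Mortier et al. (2021), and the case $g=1$ is studied by Karlsson and Hössjer (2022). When $\rho=0$, positivity of $g$ is no real restriction: zero rewards can be replaced by any positive number below $\max_s sg(s)/K$ without changing the optimal sets.

Let $p_1\ge\dots\ge p_K$ be the sorted probabilities, and put
$$S_s=p_1+\dots+p_s,\qquad U_s=g(s)S_s-\rho(s),\qquad U^*=\max_{1\le s\le K}U_s,$$
with $S_0=0$. No set of size $s$ has mass above $S_s$, so $U^*$ is the maximum of (1). For $\rho=0$ this is Theorem 1 of Mortier et al. Their Theorem 2 assumes that $g$ is decreasing and *$(1/x)$-convex*, which means that $1/g$ is convex. It shows that the search can then stop at the first decrease of $U_1,U_2,\dots$. Their exact algorithm sorts the probabilities and takes time $O(K\log K)$. This is still the bound used in recent work (Tran et al., 2026).

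### 1.2 Contributions and outline

We strengthen these results in three ways.

1. **Stopping for every utility.** Theorem 1 needs neither convexity nor monotonicity, and it stops at the earliest possible moment on every input.
2. **The optimal running time on every instance.** Theorem 2, the main result, gives an algorithm and a matching lower bound for every pair $(u,P)$. The lower bound holds against arbitrary linear tests.
3. **The worst-case complexity of every utility.** Theorem 3 expresses it through the set sizes that can be optimal simultaneously. If $1/g$ consists of $r$ convex pieces, the time is $O(K\log(2r))$. Under the hypothesis of Mortier et al., it therefore drops from $O(K\log K)$ to $O(K)$.

Section 2 states the theorems, proves the lower bound and treats specific utilities. Section 3 presents and analyzes the algorithms. Section 4 discusses related work.

## 2 Theoretical results

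We begin with results for arbitrary utilities, and specialize them at the end of the section.

### 2.1 General results

In the framework of Mortier et al., classes are retrieved in order of decreasing probability, and the output consists of retrieved classes. After $s$ retrievals, call a distribution *consistent* if it agrees with $P$ on the retrieved classes and gives mass at most $p_s$ to every other class.

**Theorem 1.** *For every $u$, $P$ and $s$, some set of retrieved classes is Bayes-optimal for all consistent distributions if and only if*
$$\max_{j\le s}U_j\ \ge\ g(t)\min\{1,\ S_s+(t-s)p_s\}-\rho(t)\qquad\text{for all }s<t\le K.\tag{2}$$

*Proof.* Under a consistent distribution, a set of size $t>s$ has mass at most $\min\{1,S_s+(t-s)p_s\}$. Hence (2) is sufficient.

For the converse, give mass $p_s$ to as many unretrieved classes as possible, the remaining mass to one more class, and zero to the others. There are enough classes because $(K-s)p_s\ge1-S_s$. This consistent distribution attains all the bounds at once. If (2) fails at $t$, its top-$t$ set beats every set of retrieved classes. ∎

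The criterion of Mortier et al. follows. Suppose that $\rho=0$, $1/g$ is convex and $U_{s-1}>U_s$. The convex sequence $t\mapsto U_s/g(t)-S_s-(t-s)p_s$ is negative at $s-1$ and zero at $s$. It is therefore positive for $t>s$, which gives (2).

Retrieving classes in sorted order can itself be wasteful. To avoid it, we use a two-sided version of (2). Define
$$\ell(s)=\frac{U^*+\rho(s)}{g(s)}.$$
Then $S_s\le\ell(s)$, with equality exactly at the optimal sizes. For an interval of ranks $J=(a,b]=\{a+1,\dots,b\}$ and real $y$, put
$$L_J(y)=S_a+(y-a)p_{a+1},\qquad R_J(y)=S_b-(b-y)p_b,\qquad \bar S_J=\min\{L_J,R_J\}.$$
For integers $a\le t\le b$ we have
$$L_J(t)-S_t=\sum_{a<j\le t}(p_{a+1}-p_j),\qquad R_J(t)-S_t=\sum_{t<j\le b}(p_j-p_b).\tag{3}$$
So $\bar S_J$ is an upper bound on $S$ that is exact at $a$ and $b$. Computing it does not require the order of the classes inside $J$.

**Definition 1.** An interval $J$ is *critical* if $\bar S_J(t)>\ell(t)$ for some $t\in J$. Such a $t$ is a *witness*. A *certificate* is a partition of $\{1,\dots,K\}$ into non-critical intervals. For a partition $\Pi$ into intervals, let
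$$H(\Pi)=\sum_{J\in\Pi}\frac{|J|}{K}\log\frac K{|J|}.$$
The *certificate entropy* $\mathcal H(u,P)$ is the minimum of $H(\Pi)$ over all certificates.

By (3), singletons are non-critical, so $0\le\mathcal H(u,P)\le\log K$. Also by (3), an interval that contains a critical interval is critical.

Upper bounds will count arithmetic operations, comparisons and memory accesses. Lower bounds will be proved for *linear decision trees*. Such a tree is finite and ternary. Each internal node tests the sign of an affine function of the $K$ probabilities, and each leaf carries a set of classes. The tree is *correct* if it outputs a Bayes-optimal set for every distribution. Its *cost* on an input is $K$, for reading the probabilities, plus the number of tests. A test has unit cost even if it involves all $K$ probabilities. The usual algorithms based on sorting, heaps or selection are of this form.

**Theorem 2.** *Let $K$, $u$ and $P$ be arbitrary, and write $\mathcal H=\mathcal H(u,P)$.*

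*(a) Algorithm 1 returns a Bayes-optimal set in time $O(K(1+\mathcal H))$.*

*(b) Every correct linear decision tree makes at least $K(\mathcal H-105)/83$ tests on average over a uniformly random relabelling of $P$.*

*Hence the optimal average cost on the relabellings of $P$ is $\Theta(K(1+\mathcal H))$, with absolute constants, and Algorithm 1 attains it on every instance.*

The tree in (b) may depend on $u$ and on $(p_1,\dots,p_K)$. By averaging, (b) also holds for randomized trees that never err. Some relabelling is necessary, since a tree can recognize one fixed input with $K$ tests. We prove (b) in Section 2.2 and (a) in Section 3.2.

Both proofs use the same family of intervals. Write $K$ as a sum of distinct powers of two in decreasing order, and divide the ranks into consecutive *roots* of these lengths. The roots, and all intervals obtained from them by repeated halving, are called *blocks*. Let $W$ be the total length of all critical blocks. Let $\Pi_0$ be the certificate formed by the maximal non-critical blocks.

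**Lemma 1.** *We have $KH(\Pi_0)\le W+2K$. If $\Pi$ is a partition into intervals and no critical block lies within one part of $\Pi$, then $W\le K(H(\Pi)+4)$. In particular,*
$$K(\mathcal H-2)\le W\le K(\mathcal H+4).\tag{4}$$

*Proof.* Let $\pi_i$ be the fraction of ranks in the $i$-th root. Each root is longer than all later roots together, so $\sum_{j\ge i}\pi_j\le2^{1-i}$. By Gibbs' inequality with weights $2^{-i}$, the partition into roots has entropy at most $\sum_i i\pi_i\le2$. A rank in $J\in\Pi_0$, with root $J'$, lies in exactly $\log(|J'|/|J|)$ critical blocks. Summing over ranks gives the first claim.

For the second claim, take a part $(a,b]$ of $\Pi$ of length $n$. For a rank $j$ in it, put $d_j=\min\{j-a,\,b+1-j\}$. A critical block containing $j$ leaves this part, so it is longer than $d_j$. There are thus at most $1+\log(K/d_j)$ such blocks. The $i$-th smallest $d_j$ is at least $i/2$. Using $n!\ge(n/e)^n$, the contribution of the part to $W$ is at most
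$$\sum_{i=1}^n\Big(1+\log\frac{2K}{i}\Big)\le n\Big(\log\frac Kn+4\Big).$$
Summing over the parts proves the claim. Every certificate satisfies its hypothesis, so (4) follows. ∎

The worst case for a given utility has a direct description.

**Definition 2.** A partition into intervals with cut points $0<t_1<\dots<t_m<K$, where $m\ge0$, is a *tie partition* for $u$ if there is a distribution, with sorted probabilities $q_1\ge\dots\ge q_K$, for which every $t_i$ is an optimal size and $q_{t_i}>q_{t_i+1}$. The *tie entropy* $\mathcal H(u)$ is the maximum of $H(\Pi)$ over all tie partitions.

**Theorem 3.** *For every utility,*
$$\mathcal H(u)-\log3\ \le\ \max_P\mathcal H(u,P)\ \le\ \mathcal H(u)+6.$$
*Hence the optimal worst-case cost of maximizing (1) is $\Theta(K(1+\mathcal H(u)))$.*

*Proof.* Let $\Pi$ be a tie partition, realized by a distribution $Q$, and let $\Pi'$ be any certificate for $Q$. Suppose that a part $J=(a,b]$ of $\Pi'$ contains three cut points $a<t'<t<t''<b$ of $\Pi$. Both sums in (3) are then positive at $t$. So $\bar S_J(t)>S_t=\ell(t)$, which is impossible. Each part of $\Pi'$ is therefore cut into at most three pieces by $\Pi$. Passing to the common refinement gives $H(\Pi)\le H(\Pi')+\log3$, and the first inequality follows.

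For the second inequality, fix $P$. Its minimal critical blocks are pairwise disjoint. Take one of them, $J=(a,b]$, and let $C$ be the line through $(a,S_a)$ and $(b,S_b)$. A witness $t$ satisfies $a<t<b$. It also satisfies $S_t>C(t)$, since otherwise the concave sequence $S$ would be affine on $[a,b]$ and equal to $\bar S_J$.

Choose a witness $t_J$ that minimizes $\ell(t)-C(t)$. On $[a,b]$, replace $S$ by the piecewise affine function $S'$ through
$$(a,S_a),\qquad(t_J,\ell(t_J)),\qquad(b,S_b).$$
Its slope drops strictly at $t_J$. By concavity of $\bar S_J$ we have $S'\le\bar S_J$, so both slopes lie in $[p_b,p_{a+1}]$, and $S'(t)\le\ell(t)$ at every non-witness $t\in J$. The same inequality holds at every witness, because
$$S'(t)-C(t)\le\ell(t_J)-C(t_J)\le\ell(t)-C(t).$$

Make this replacement in all minimal critical blocks. The increments of the resulting sequence are non-negative, non-increasing and sum to one. The sequence stays below $\ell$ and meets it at every $t_J$. So the points $t_J$ define a tie partition $\Pi$. Every critical block is cut by one of these points, and Lemma 1 gives $\mathcal H(u,P)\le W/K+2\le H(\Pi)+6$. ∎

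### 2.2 The lower bound

Counting outputs cannot prove Theorem 2(b), because there are fewer than $2^K$ of them. Nor can we count the constraints that are tight at $P$, because typically only one size is optimal. Instead, we round the input to a random vertex of the polytope at its leaf. This vertex has a short description, yet it must reveal much of the ranking of the classes.

Fix a correct tree. Let $\sigma:\{1,\dots,K\}\to\mathcal Y$ be a uniformly random bijection, and put
$$P^\sigma(\sigma(j))=p_j,\qquad Y_t=\{\sigma(1),\dots,\sigma(t)\}.$$
Let $D$ be the expected number of tests on $P^\sigma$. We write $\operatorname{Ent}$ for Shannon entropy, $\operatorname I$ for mutual information, and $S_s(V)$ for the sum of the $s$ largest probabilities of a distribution $V$. The quantities $S_s$, $\ell$ and $U^*$ continue to refer to $P$.

**Lemma 2.** *There is a random distribution $V$ on $\mathcal Y$, taking finitely many values, such that*

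1. $\mathbb E[V\mid\sigma]=P^\sigma$;
2. $S_s(V)\le\ell(s)$ *for all $s\ge1$, with probability one;*
3. $\operatorname{Ent}(V)\le K+D\log6$.

*Proof.* Consider a leaf $z$ that is reached by some $P^\sigma$, with depth $d_z$ and output $A_z$. The distributions that reach $z$ form a non-empty convex set. Its closure is obtained by making the strict inequalities on the path non-strict. By continuity, $A_z$ is Bayes-optimal on this closure.

Let $F_z$ consist of the distributions $Q$ in the closure with $U(A_z,Q,u)=U^*$. It contains every $P^\sigma$ that reaches $z$. Every $Q\in F_z$ has optimal utility $U^*$, so $S_s(Q)\le\ell(s)$ for all $s$. Moreover, $F_z$ is a polytope defined by equations and at most $d_z+K$ inequalities. A vertex is determined by the inequalities that are tight at it, so $F_z$ has at most $2^{d_z+K}$ vertices.

Let $Z$ be the leaf reached by $P^\sigma$. Write $P^\sigma$ as a convex combination of the vertices of $F_Z$, and draw a vertex $V$ according to the coefficients. This gives the first two properties. Kraft's inequality for ternary trees gives $\operatorname{Ent}(Z)\le D\log3$, and the vertex count gives $\operatorname{Ent}(V\mid Z)\le D+K$. Adding these bounds proves the third property. ∎

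Let $T_t$ be the top-$t$ set of $V$, with ties broken by a fixed order on $\mathcal Y$. The next lemma shows that $T_t$ is often close to $Y_t$. It needs no assumption on the gaps between the probabilities.

**Lemma 3.** *Let $J_1,\dots,J_5$ be adjacent critical intervals, listed from left to right, all of length $n$. Let $t$ be a witness of $J_3$. Then*
$$\Pr\big(|Y_t\,\triangle\,T_t|<6n\big)\ge\tfrac14.$$

*Proof.* Write $J_3=(a,b]$, $\varphi=\bar S_{J_3}$ and $\kappa=p_{a+1}-p_b$. Since $J_3$ is critical, $\kappa>0$. The lines $L_{J_3}$ and $R_{J_3}$ cross at a point $y_0\in[a,b]$. The function $\varphi$ equals $L_{J_3}$ to the left of $y_0$ and $R_{J_3}$ to the right.

Let $t'$ and $t''$ be witnesses of $J_1$ and $J_5$. Since the $p_j$ are non-increasing,
$$\ell(t')<R_{J_1}(t')\le L_{J_3}(t')=\varphi(t'),\qquad \ell(t'')<L_{J_5}(t'')\le R_{J_3}(t'')=\varphi(t'').\tag{5}$$

*Step 1: two chords.* Put $y_-=\min\{t,y_0\}$ and $y_+=\max\{t,y_0\}$. The function $\varphi(y)$ is an affine function minus $\kappa\max\{y-y_0,0\}$. So for $v\le a$ and $w\ge b$, the height of $\varphi(t)$ above the chord of $\varphi$ over $[v,w]$ is
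$$\kappa\,\frac{(y_--v)(w-y_+)}{w-v}.\tag{6}$$
For $[v,w]=[a,b]$, this is at most $\kappa n/4$. The concave sequence $S$ agrees with $\varphi$ at $a$ and $b$, and therefore
$$\varphi(t)-S_t\le\kappa n/4.\tag{7}$$
For $[v,w]=[t',t'']$, expression (6) has the form $\kappa AB/(A+B+C)$ with $A,B\ge n$ and $0\le C\le n$. If $\tau$ denotes the value of this second chord at $t$, then
$$\varphi(t)-\tau\ge\kappa n/3.\tag{8}$$

*Step 2: the mass of $Y_t$.* We have $V(Y_t)\le\ell(t)<\varphi(t)$ and $\mathbb E\,V(Y_t)=S_t$. By (7), the non-negative variable $\varphi(t)-V(Y_t)$ has mean at most $\kappa n/4$. Markov's inequality and (8) yield
$$\Pr\big(V(Y_t)>\tau\big)\ge\tfrac14.$$

*Step 3: comparing the two sets.* Let $f=|Y_t\setminus T_t|$. The intersection of $Y_t$ and $T_t$ has $t-f$ elements, and their union has $t+f$. Thus
$$2V(Y_t)\le V(Y_t)+V(T_t)=V(Y_t\cap T_t)+V(Y_t\cup T_t)\le S_{t-f}(V)+S_{t+f}(V).$$
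Suppose that $f\ge3n$. Then $[t-f,t+f]$ contains $[t',t'']$. The sequence $s\mapsto S_s(V)$ is concave, so at $t$ its chord over the larger interval is no higher than its chord over $[t',t'']$. By Lemma 2 and (5), the latter has value at most $\tau$ there. Hence $V(Y_t)\le\tau$.

So the event in Step 2 implies $f<3n$, that is, $|Y_t\triangle T_t|<6n$. ∎

*Proof of Theorem 2(b).* Call a block of length $N$ *full* if $N\ge1024$ and its 32 sub-blocks of length $N/32$ are all critical. We first show that full blocks account for all but $O(K)$ of $W$.

The critical blocks of lengths $2,4,\dots,512$ have total length at most $9K$. Any longer critical block that is not full lies at most five levels above some $J\in\Pi_0$. The first five ancestors of $J$ have total length at most $62|J|$. With (4), this gives
$$\sum_{J\text{ full}}|J|\ \ge\ W-71K\ \ge\ K(\mathcal H-73).\tag{9}$$

Now reveal $\sigma$ in stages. First reveal the sets $Y_s$ at the endpoints of the roots. Then go through the blocks $J=(a,b]$ of length at least two, in order of non-increasing length, and reveal $X_J=Y_{(a+b)/2}$. Let $\mathcal F_J$ denote everything revealed before $X_J$. By the chain rule and the non-negativity of its terms,
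$$\operatorname{Ent}(V)\ge\operatorname I(\sigma;V)\ge\sum_{J\text{ full}}\operatorname I(X_J;V\mid\mathcal F_J).\tag{10}$$

Fix a full block $J=(a,b]$ of length $N=32n$. The history $\mathcal F_J$ includes $Y_a$ and $Y_b$, but no $Y_s$ with $a<s<b$. So $X_J\setminus Y_a$ is a uniformly random half of the known set $Y_b\setminus Y_a$, and
$$\operatorname{Ent}(X_J\mid\mathcal F_J)=\log\binom N{N/2}\ge N-\log(N+1).$$

Apply Lemma 3 to the sub-blocks of length $n$ numbered 14 to 18. The sixteenth ends at the midpoint of $J$, so its witness $t$ is within $n$ of that midpoint. The event
$$E=\{|X_J\triangle T_t|\le N/4\}$$
therefore has probability $\theta\ge1/4$, because $n+6n<N/4$.

Given $\mathcal F_J$, $V$ and the event $E$, the set $X_J\setminus Y_a$ lies in a known Hamming ball of radius $N/4$ among the subsets of $Y_b\setminus Y_a$. The binary entropy of $1/4$ is below $0.812$, so this ball has at most $2^{0.812N}$ elements. Conditioning on the indicator of $E$ gives
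$$\operatorname{Ent}(X_J\mid\mathcal F_J,V)\le1+0.812\,\theta N+(1-\theta)N\le1+0.953N.$$
Since $N\ge1024$, we obtain
$$\operatorname I(X_J;V\mid\mathcal F_J)\ge0.047N-1-\log(N+1)\ge N/32.$$

Combining this with Lemma 2, (9) and (10) yields $K+D\log6\ge K(\mathcal H-73)/32$. The claim follows from $32\log6<83$ and $D\ge0$. ∎

### 2.3 Considerations for specific utility functions

The first consequence covers the $(1/x)$-convex utilities and many others.

**Proposition 1.** *Suppose that $\{1,\dots,K\}$ is divided into $r$ intervals. Assume either that $\rho=0$ and $1/g$ is convex on each interval, or that $g=1$ and $\rho$ is convex on each interval. Then $\mathcal H(u,P)\le\log(2r)$ for every $P$, and Algorithm 1 takes time $O(K\log(2r))$.*

*Proof.* In both cases $\ell$ is convex on each interval $(a,b]$. Let $s$ minimize $\ell-S$ on it. It suffices to show that $(a,s]$ and, if non-empty, $(s,b]$ are non-critical, since this gives a certificate with at most $2r$ parts.

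The convex sequence $\ell-L_{(s,b]}$ agrees with $\ell-S$ at $s$ and $s+1$. Its value at $s$ and its first increment are thus non-negative, so it is non-negative on $(s,b]$. Symmetrically, $\ell-R_{(a,s]}$ agrees with $\ell-S$ at $s$ and, if $s-1>a$, at $s-1$. So it is non-negative on $(a,s]$. ∎

The dependence on $r$ is optimal. Take $K=rn$, $\rho=0$ and $g(s)=\lceil s/n\rceil^{-1/2}$. Spread the mass $(\sqrt i-\sqrt{i-1})/\sqrt r$ evenly over the $i$-th group of $n$ classes. All sizes $n,2n,\dots,rn$ are then optimal, so $\mathcal H(u)\ge\log r$.

Strict concavity of $1/g$ makes the problem as hard as sorting. In this case the worst-case bound also holds for algebraic computation trees, which may multiply, divide and take square roots. We use the theorem of Ben-Or (1983): such a tree needs depth $\Omega(\log N)-O(M)$ to decide membership in a subset of $\mathbb R^M$ with $N$ connected components.

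**Proposition 2.** *Let $\rho=0$ and let $g$ be strictly decreasing. Put $h(0)=0$ and $h(s)=1/g(s)$, and suppose that $h$ is strictly concave on $\{0,\dots,M\}$. Then $\mathcal H(u)\ge\frac{M-1}K\log K$. Moreover, every algebraic computation tree that finds Bayes-optimal sets has depth $\Omega(M\log M)$.*

*Proof.* Put $q_j=g(M)(h(j)-h(j-1))$ for $j\le M$, and $q_j=0$ otherwise. This is a distribution with $q_1>\dots>q_M>0$. Its top-$s$ set has utility $g(M)$ for $s\le M$, and less for $s>M$. So the cut points $1,\dots,M-1$ define a tie partition, which proves the first claim.

Now let $x\in\mathbb R^M$ be a probability vector, padded with zeros. Its optimal utility is at most $g(M)$ exactly when $S_s(x)\le S_s(q)$ for all $s$. By Rado (1952), this says that $x$ is a convex combination of permutations of $(q_1,\dots,q_M)$. By strict convexity of the squared norm, such an $x$ is itself a permutation exactly when $\|x\|_2^2=\|q\|_2^2$. One Bayes-optimal set and $O(M)$ further operations therefore decide membership in a set of $M!$ isolated points. Ben-Or's theorem completes the proof. ∎

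For $M\ge4$, stopping at the first decrease is also incorrect for these utilities. Starting from $q$, lower $S_2$ slightly and raise $S_3$ slightly. The resulting distribution has $U_2<U_1<U_3$.

Table 1 applies the two propositions to utility functions listed by Mortier et al.

**Table 1.** Worst-case complexity for $\rho=0$, with parameters fixed as $K$ grows.

| Name | $g(s)$ | Complexity |
|---|---|---|
| Precision, recall, F$_\beta$ | $1/s$, $\ 1$, $\ (1+\beta^2)/(s+\beta^2)$ | $O(K)$ |
| Credal, $\delta>\gamma\ge0$ | $\delta/s-\gamma/s^2$ | $O(K)$ |
| Exponential, $\delta>0$ | $1-e^{-\delta/s}$ | $O(K)$ |
| Logarithmic | $\ln(1+1/s)$ | $\Theta(K\log K)$ |
| Generalized reject, $0<\alpha<1$, $\beta\ge1$ | $1-\alpha\big(\frac{s-1}{K-1}\big)^\beta$ | $O(K)$ |
| Generalized reject, $0<\alpha<1$, $0<\beta<1$ | $1-\alpha\big(\frac{s-1}{K-1}\big)^\beta$ | $\Theta(K\log K)$ |

The entries are verified as follows.

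- **Precision, recall and F$_\beta$.** The reciprocal $1/g$ is affine.
- **Credal utility.** The reciprocal is $s/\delta+\gamma/\delta^2+\gamma^2/(\delta^2(\delta s-\gamma))$, which is convex for $s\ge1$.
- **Exponential utility.** The reciprocal is $\frac12+\frac s\delta f(\frac\delta{2s})$ with $f(z)=z\coth z$. We have $f''(z)=2(z\coth z-1)/\sinh^2z\ge0$, and the perspective of a convex function is convex.
- **Logarithmic utility.** Here $h(s)=\int_0^1s^{1-\theta}(s+1)^\theta\,d\theta$. For $0<\theta<1$, the integrand is strictly concave on $[0,\infty)$ and vanishes at $0$. Proposition 2 applies with $M=K$.
- **Generalized reject option.** The second derivative of $1/(1-\alpha z^\beta)$ has the sign of $\alpha(1+\beta)z^\beta-(1-\beta)$. For $\beta\ge1$, the function is convex. For $\beta<1$, it is strictly concave on some interval $[0,z_0]$ with $0<z_0\le1$ independent of $K$. In addition, $h(2)-h(1)<1=h(1)-h(0)$ for large $K$. Proposition 2 applies with $M=1+\lfloor z_0(K-1)\rfloor$.

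## 3 Algorithmic solutions

We describe one algorithm for classifiers that return classes in sorted order, and one for classifiers that return an unsorted vector of probabilities.

### 3.1 Sequential retrieval

The first algorithm retrieves classes until (2) holds, and then returns the best set found. By Theorem 1, no correct method that outputs retrieved classes can stop earlier on any input.

For $\rho=0$ and non-increasing $g$, the criterion can be tested without scanning all $t$. Put $B=\max_{j\le s}U_j$. A size $t>s$ violates (2) exactly when
$$g(t)>B\qquad\text{and}\qquad B/g(t)-p_st<S_s-sp_s.$$
The first condition restricts $t$ to an interval, which is found by binary search. The second asks for the minimum of a linear function over the points $(t,1/g(t))$ in that interval.

Store the lower convex hull of these points for every block. This takes time $O(K\log K)$, once for all test instances. The interval is a union of $O(\log K)$ blocks, and each hull is searched in time $O(\log K)$. One test of (2) therefore costs $O(\log^2K)$.

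### 3.2 Best-first median splitting

The second algorithm maintains a partition of the ranks into blocks. For each block it stores the corresponding classes in arbitrary order. It always splits the block with the highest upper bound on the utility, using linear-time selection (Blum et al., 1973).

Ties need some care. In a block $J=(a,b]$, let $n^+$ and $n^-$ be the multiplicities of the largest and the smallest probability. Call $t\in J$ *exposed* if $t\le a+n^+$ or $t\ge b-n^-$. By (3), $\bar S_J(t)=S_t$ if $t$ is exposed, and $\bar S_J(t)>S_t$ otherwise.

**Algorithm 1.** Input: $g$, $\rho$ and the unsorted probabilities.

1. Set $B\leftarrow-\infty$ and create an empty priority queue.
2. Separate the classes into the roots by repeated selection. Call Insert on each root, from left to right.
3. While the largest key in the queue exceeds $B$: remove the block with that key, split it at its median, and call Insert on its left and right halves.
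4. Return the $\hat s$ most probable classes, found by one more selection.

**Insert**$(J)$, for $J=(a,b]$ with $S_a$ known:

1. Scan the classes of $J$ to obtain $S_b$, $p_{a+1}$, $p_b$, $n^+$ and $n^-$.
2. For each $t\in J$, compute $\bar U_t=g(t)\bar S_J(t)-\rho(t)$. If $t$ is exposed and $\bar U_t>B$, set $B\leftarrow\bar U_t$ and $\hat s\leftarrow t$.
3. Add $J$ to the queue with key $\max_{t\in J}\bar U_t$.

*Proof of Theorem 2(a).* After the first insertion we always have $B=U_{\hat s}\le U^*$. By definition, a block is critical exactly when its key exceeds $U^*$.

Suppose that $B<U^*$ when the loop condition is tested, and let $t$ be an optimal size. Then $t$ is not exposed in its current block, since otherwise $B$ would have been raised to $U^*$. The key of that block is at least $\bar U_t>U_t=U^*$. So the loop continues, and the removed block is critical. If instead $B=U^*$, the loop condition itself ensures that any removed block is critical.

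Hence only critical blocks are split, and the algorithm ends with $B=U^*$. Its output is therefore Bayes-optimal. At termination no block in the queue is critical, so the queue contains exactly $\Pi_0$.

Separating the roots takes time $O(K)$, because each selection removes more than half of the remaining classes. Splitting a block and scanning its halves takes time linear in its length. Apart from queue operations, the total time is thus $O(K+W)$.

There are $O(|\Pi_0|)$ queue operations, each of cost $O(\log K)$. The function $n\log(eK/n)$ is increasing on $[1,K]$, so
$$|\Pi_0|\log K\le\sum_{J\in\Pi_0}|J|\log\frac{eK}{|J|}=K\big(H(\Pi_0)+\log e\big).$$
By Lemma 1, this is also $O(K+W)$. Finally, (4) gives $K+W=O(K(1+\mathcal H))$. ∎

Every test on the input compares affine functions of the probabilities. Algorithm 1 thus belongs to the class covered by Theorem 2(b).

## 4 Related work

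The closest work is Mortier et al. (2021), which extends the algorithm of del Coz et al. (2009) for the F$_\beta$-measure to $(1/x)$-convex utilities. These include the credal utilities of Zaffalon et al. (2012). Karlsson and Hössjer (2022) give a threshold rule for convex additive penalties. Mortier et al. (2022) add constraints from a class hierarchy, and Tran et al. (2026) add class-dependent rewards. We are not aware of earlier lower bounds or instance-optimal algorithms for maximizing (1).

For affine $1/g$, such as the F$_\beta$-measure, linear time already follows from the work of Hansen et al. (1991) on hyperbolic 0–1 programming. For a single convex piece, Algorithm 1 behaves like the classical median search of Balas and Zemel (1980). It goes further by adapting optimally to utilities with no such structure. Theorem 1 applies the threshold principle of Fagin et al. (2003), who introduced the term instance optimality. Enclosing a concave function between tangents and chords is the idea of sandwich algorithms (Rote, 1992), and entropy bounds for repeated selection go back to Dobkin and Munro (1981).

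Instance optimality under a random input order is due to Afshani et al. (2017). Our certificate entropy and the counting in Lemma 1 follow their treatment of maxima and convex hulls. Their lower bounds concern tests on a constant number of input points. That model does not suffice here, because comparing two expected utilities can involve all $K$ probabilities. The distinction matters in general: Cardinal et al. (2021) exhibit a problem for which instance optimality is possible with comparisons and impossible with linear tests.

Yao and Rivest (1980) bound the worst-case depth of linear decision trees by counting faces of polyhedra, and the vertex count in Lemma 2 is of their type. To obtain a bound for every individual distribution, we combine it with unbiased rounding to a vertex and with Lemma 3.

## 5 Conclusion

Early stopping and fast inference do not require $(1/x)$-convexity. One stopping criterion is exact for all size-based utilities, and one algorithm is optimal up to an absolute constant for every utility and every distribution. The worst-case cost is governed by the sizes that can be optimal at the same time.

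The results are theoretical. The constants in Theorem 2(b) are large, so it should be read as an asymptotic statement. It concerns error-free linear decision trees on real inputs, and it does not cover bit operations on fixed-precision numbers. It remains open whether the instance-wise bound extends to algebraic computation trees, as the worst-case bound of Proposition 2 does.
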